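# Weak convergence of the weighted empirical quantile process in $L^2(0,1)$ under strong mixing

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $Q$ be a nonconstant quantile function, let $1=a_0\ge a_1\ge\cdots$ tend to zero, and let $w^2$ belong to Muckenhoupt's class $A_2$. We show that the weighted empirical quantile process, centered at $Q$ or at its mean, converges weakly in $L^2(0,1)$ for every stationary sequence with marginal quantile function $Q$ and strong mixing coefficients at most $a_k$ if and only if $Q$ is locally absolutely continuous and
$$\sum_{k\ge0}\int_0^1 w^2(u)Q'(u)^2\min(a_k,u,1-u)\,du<\infty .$$
For summable rates, the same test holds for a trimmed process centered at $Q$ when $w^2$ is only locally in $A_2$. Among weights with $w^{-2}$ locally integrable, this class cannot be enlarged. We also prove the main theorem of Mason (1984) from its trace condition alone, for arbitrary marginals and weights and summable mixing coefficients.

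*Key words and phrases.* Weighted quantile process, strong mixing, Muckenhoupt weights, Wasserstein distance.

## 1. Introduction

Let $X=(X_i)_{i\in\mathbb Z}$ be a strictly stationary real sequence with marginal distribution function $F$ and left continuous quantile function $Q$. Write $Q_n$ for the empirical quantile function of $X_1,\dots,X_n$, and $h$ for the derivative of $Q$, which exists almost everywhere. Put $\bar u=\min(u,1-u)$. The norm of $L^2(0,1)$ is denoted by $\|\cdot\|$, and weak convergence in this space by $\Rightarrow$. The strong mixing coefficients of $X$ are
$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|: A\in\sigma(X_i,\,i\le0),\ B\in\sigma(X_i,\,i\ge k)\}.$$

A *rate* is a nonincreasing sequence $a=(a_k)_{k\ge 0}$ with $a_0=1$ and $a_k\to0$. Let $\mathcal M(F,a)$ be the class of stationary sequences with marginal $F$ and $\alpha(k)\le a_k$ for all $k\ge1$, and set
$$V(t)=\sum_{k\ge0}\min(a_k,t).$$
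For independent observations one may take $V(t)=t$ on $[0,1]$.

Throughout, $w_n$ and $w$ are nonrandom measurable real functions with $w_n\to w$ almost everywhere. We study the processes

(I) $\quad r_n(u)=\sqrt n\,w_n(u)\{Q_n(u)-Q(u)\}$,

(II) $\quad q_n(u)=\sqrt n\,w_n(u)\{Q_n(u)-Q(([nu]+1)/(n+1))\}$,

(III) $\quad p_n(u)=\sqrt n\,w_n(u)\{Q_n(u)-EQ_n(u)\}$.

In (III) the mean has to exist only where $w_n(u)\neq0$. Letting the weight depend on $n$ accommodates both the trimming and the discretized weights of Mason (1984). The following assumptions will be invoked as needed.

(A) $Q$ is absolutely continuous on compact subintervals of $(0,1)$.

(B) $\sum_k a_k<\infty$.

For independent observations, Theorem 1 of Mason (1984) gives $p_n\Rightarrow whB$, where $B$ is a Brownian bridge. It assumes a continuous density quantile function and a nonnegative, locally bounded, almost everywhere continuous weight. It also requires two moment conditions: $E\|p_n\|^2$ converges to the trace of the limiting covariance, and the variance of $\int p_n$ converges to that of the limit. Mason verifies the conclusion when $h$ is bounded by powers of $u$ and $1-u$.

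Later work on independent samples includes Csörgő and Horváth (1990) and del Barrio, Giné and Utzet (2005), who impose regularity conditions on the density, and Csörgő, Horváth and Shao (1993), who settle the uniform case. Bobkov and Ledoux (2019) show that $nE\|Q_n-Q\|^2$ is bounded exactly when (A) holds and $\int h^2u(1-u)\,du<\infty$. Beare and Kaji (2026) characterize unweighted convergence in $L^1(0,1)$.

For dependent samples, Dedecker and Merlevède (2007, 2017) prove limit theorems for the empirical distribution function in $L^p$ and for the $L^1$ distance between $Q_n$ and $Q$, the latter under an integral condition involving $V$. For the $L^2$ distance they give moment bounds, and they suggest that these can be improved when $F$ has an absolutely continuous component. We know of no earlier exact condition for the quantile process of a mixing sequence in $L^2$.

Theorem 1 below retains only the trace condition of Mason's theorem and replaces independence by (B). We then replace that condition by an explicit integral test. For $A_2$ weights, the test together with (A) is necessary and sufficient for convergence throughout $\mathcal M(F,a)$ (Corollary 1). No regularity of the rate and no continuity of $h$ or $w$ is assumed. Necessity refers to the whole class $\mathcal M(F,a)$, since a particular member may behave better.

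Our approach uses neither strong approximations nor moments of the empirical process beyond the second. A deterministic inequality, proved in Section 3 by duality with the Hardy–Littlewood maximal function, bounds the weighted norm of the quantile process by a weighted norm of the empirical process.

## 2. Weak convergence of the processes $p_n$, $q_n$ and $r_n$ in $L^2(0,1)$

Let $X\in\mathcal M(F,a)$ and put $U_i=F(X_i-)+\xi_i\{F(X_i)-F(X_i-)\}$, where the $\xi_i$ are independent uniform variables, independent of $X$. The $U_i$ are stationary and uniform, and $X_i=Q(U_i)$ almost surely. Conditioning on the $\xi_i$ shows that the mixing coefficients of $(U_i)$ are at most $a_k$. Any representation with these properties may be used below.

Let $G_n$ be the empirical distribution function of $U_1,\dots,U_n$, so that $Q_n=Q\circ G_n^{-1}$, and put $e_n(u)=\sqrt n\,(G_n(u)-u)$.

Under (B), the function $V$ is bounded, concave and continuous, with $V(0)=0$ and $V(t)\ge t$ on $[0,1]$. For an interval $I$, the covariance of $1_I(U_0)$ and $1_I(U_k)$ is at most $\min(a_k,|I|)$ in absolute value. Since $e_n(0)=e_n(1)=0$, it follows that
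$$E(e_n(u)-e_n(v))^2\le2V(|u-v|),\qquad Ee_n^2(u)\le 2V(\bar u).\tag{1}$$

Ibragimov (1962) proved the central limit theorem, with convergence of variances, for bounded stationary sequences with summable strong mixing coefficients. Hence under (B) the finite dimensional distributions and covariances of $e_n$ converge to those of a centered Gaussian process $Z$ with covariance
$$\Gamma(u,v)=\sum_{k\in\mathbb Z}\operatorname{Cov}(1\{U_0\le u\},1\{U_k\le v\}).$$
The process $Z$ also satisfies (1), and we take a measurable version of it. For independent observations, $Z=B$.

**THEOREM 1.** *Let $F$ be arbitrary, let $X\in\mathcal M(F,a)$, and assume* (B). *If $p_n$ is defined for all large $n$ and*
$$\limsup_{n\to\infty}E\|p_n\|^2\le \int_0^1w^2(u)h^2(u)\Gamma(u,u)\,du<\infty,\tag{2}$$
*then $p_n\Rightarrow whZ$.*

PROOF. We need the following lemma. Part (i) is Ghosh's (1971) form of the Bahadur representation; see Sharipov and Wendler (2013) for mixing sequences. Part (ii) is of the type proved by Dedecker and Merlevède (2007). We include the short proofs.

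**LEMMA 1.** *Assume* (B).

(i) *At every point $u$ where $Q$ is differentiable, $\sqrt n\,(Q_n(u)-Q(u))+h(u)e_n(u)\to_P0$.*

(ii) *If $\int g^2(u)V(\bar u)\,du<\infty$, then the functions $g^2e_n^2$ are uniformly integrable for $P\otimes du$. Moreover $ge_n\Rightarrow gZ$ and $E\|ge_n\|^2\to\int g^2(u)\Gamma(u,u)\,du$.*

PROOF. (i) Put $\zeta_n=\sqrt n\,(G_n^{-1}(u)-u)$. For fixed $t$ and large $n$,
$$\zeta_n\le t\iff -e_n(u+t/\sqrt n)\le t .$$
By (1), $e_n(u+t/\sqrt n)-e_n(u)\to_P0$, and $e_n(u)$ is bounded in probability. Let $t$ run through the finite grid $\{j\eta:|j|\le J\}$. For large $J$ and then large $n$, we get $|\zeta_n+e_n(u)|\le2\eta$ with probability as close to one as we wish. Thus $\zeta_n+e_n(u)\to_P0$, and differentiability of $Q$ at $u$ gives (i).

(ii) For each $u$, the sequence $e_n(u)$ converges in law together with its second moment. Therefore $\sup_nE[e_n^2(u);|e_n(u)|>L]\to0$ as $L\to\infty$. This supremum is at most $2V(\bar u)$. By dominated convergence, the integral of $g^2e_n^2$ over the set where $|e_n|>L$ or $|g|>L$ tends to zero uniformly in $n$. This proves uniform integrability. Convergence of $E\|ge_n\|^2$ also follows by dominated convergence.

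Let $\pi_m(u)$ be $u$ rounded to a multiple of $1/m$, downward if $u\le1/2$ and upward otherwise. The function $g\,(e_n\circ\pi_m)$ is a linear combination of the variables $e_n(j/m)$ with coefficients in $L^2(0,1)$. It therefore converges weakly to $g\,(Z\circ\pi_m)$. By (1),
$$E\|g\,(e_n-e_n\circ\pi_m)\|^2\le2\int_0^1 g^2(u)V(\min(\bar u,1/m))\,du,$$
and the same bound holds for $Z$. The bound tends to zero as $m\to\infty$, so Theorem 4.2 of Billingsley (1968) applies. $\square$

We return to the theorem. Fix $m$ and put $g_m=wh\,1\{|wh|\le m\}$ and $L_n=-g_me_n$. Let a prime indicate an independent copy of the sample, and set
$$D_n=p_n-p_n'=r_n-r_n',\qquad \Lambda_n=L_n-L_n'.$$
Regard these as functions on the probability space with measure $\nu=P\otimes P\otimes du$.

By (2), $D_n-\Lambda_n$ is bounded in $L^2(\nu)$ for large $n$. By Lemma 1(i), it tends to zero in measure on $\{|wh|\le m\}$. Off that set $\Lambda_n=0$, and by Lemma 1(ii) the $\Lambda_n^2$ are uniformly integrable. Splitting the integral according to whether $|D_n-\Lambda_n|\le\eta$, and using Schwarz's inequality, we obtain
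$$\int(D_n-\Lambda_n)\Lambda_n\,d\nu\to0 .$$
Both $p_n$ and $L_n$ have mean zero. We therefore have the following decomposition, of the kind used by Brezis and Lieb (1983):
$$E\|p_n\|^2=E\|p_n-L_n\|^2+E\|L_n\|^2+o(1).$$
Together with (2) and Lemma 1(ii), it gives
$$\limsup_{n\to\infty}E\|p_n-L_n\|^2\le\int_{\{|wh|>m\}}w^2h^2\,\Gamma(u,u)\,du .$$
The right side equals $E\|whZ-g_mZ\|^2$ and tends to zero as $m\to\infty$. Since $L_n\Rightarrow g_mZ$, Billingsley's Theorem 4.2 completes the proof. $\square$

We next replace (2) by explicit conditions. Put $\ell(u)=\log(u/(1-u))$. For an interval $I\subset(0,1)$, let $\ell(I)$ denote the length of its image under $\ell$. For a measurable function $W$ that is positive almost everywhere, and for $0<\lambda\le\infty$, define
$$A(W,I)=\frac1{|I|^2}\int_IW^2\int_IW^{-2},\qquad [W]_\lambda=\sup\{A(W,I):\ell(I)\le\lambda\}.$$

We call $W$ a *Muckenhoupt weight* if $[W]_\infty<\infty$, that is, if $W^2\in A_2$. We call it a *local Muckenhoupt weight* if $[W]_1<\infty$. For local classes of this kind see Rychkov (2001) and Lin, Stempak and Wang (2013).

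Every $W$ for which $\log W$ is a Lipschitz function of $\ell$ is a local Muckenhoupt weight. In particular, $u^{\nu_1}(1-u)^{\nu_2}$ is one for all real exponents, and it is a Muckenhoupt weight when $|\nu_1|,|\nu_2|<1/2$. Both classes contain weights with interior zeros and poles.

Consider the conditions

(C) $\quad\displaystyle\int_0^1W^2(u)h^2(u)V(\bar u)\,du<\infty$;

(D) $\quad w_n=0$ outside $[\varepsilon_n,1-\varepsilon_n]$, where $V(\varepsilon_n)\le Kn\varepsilon_n^2$ for some constant $K$ and $\varepsilon_n>0$.

Under (B), one can always take $\varepsilon_n=n^{-1/2}$. One can take $\varepsilon_n=n^{-b/(b+1)}$ if $a_k=O(k^{-b})$ with $b>1$, and $\varepsilon_n=1/(n+1)$ for independent observations.

**THEOREM 2.** *Let $X\in\mathcal M(F,a)$ and $|w_n|\le W$. Assume* (A), (B) *and* (C).

(a) *If $W$ is a Muckenhoupt weight, then all the order statistics have finite variance, and*
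$$E\|x_n+whe_n\|^2\to0\quad\text{for } x_n=p_n,\ q_n\text{ and }r_n .$$

(b) *If $W$ is a local Muckenhoupt weight and* (D) *holds, then*
$$\|x_n+whe_n\|\to_P0\quad\text{for } x_n=q_n\text{ and }r_n .$$

*In each case $x_n\Rightarrow whZ$.*

PROOF. In case (a), let $\lambda=\infty$ and let $\Omega_n$ be the whole sample space. In case (b), fix $\lambda<\infty$ and let $\Omega_n$ be the event that
$$|\ell(G_n^{-1}(u))-\ell(u)|\le\lambda\quad\text{for almost every }u\in[\varepsilon_n,1-\varepsilon_n].$$
By Proposition 2 of Section 3, $\inf_nP(\Omega_n)\to1$ as $\lambda\to\infty$. For $r_n$ it is therefore enough to prove
$$E[\|r_n+whe_n\|^2;\Omega_n]\to0.\tag{3}$$

Let $T=T_{G_n}^\lambda$ be the positive linear operator of Proposition 1 in Section 3. On $\Omega_n$ we have $|r_n|\le\sqrt n\,W\,Th$ almost everywhere. Split $h$, in a way that depends on the sample, as $h=h_1+h_2$, where
$$h_1(v)=h(v)\,1\{|e_n(v)|\le L,\ h(v)\le L,\ \bar v\ge1/L\}.$$
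By (1), the $P\otimes dv$ measure of $\{h_2\ne0\}$ tends to zero as $L\to\infty$, uniformly in $n$. Proposition 1 and Lemma 1(ii), with $g=Wh$, now give
$$\beta_L:=\sup_n\,nE\|W\,Th_2\|^2\le C^2\sup_nE\|Wh_2e_n\|^2\to0\quad\text{as }L\to\infty.\tag{4}$$

A point $v$ contributes to $Th_1(u)$ only if $\bar v\ge 1/L$ and
$$|u-v|\le|G_n(v)-v|\le L/\sqrt n .$$
Hence $\sqrt n\,Th_1(u)\le2L^2\,1\{\bar u\ge1/(2L)\}$ for $n\ge4L^4$. For such $n$, the function $f_n=(r_n+whe_n)^21_{\Omega_n}$ satisfies
$$f_n\le16L^4W^2\,1\{\bar u\ge1/(2L)\}+2W^2h^2e_n^2+4nW^2(Th_2)^2 .$$
The first term is integrable and does not depend on $n$. The second is uniformly integrable. The third has integral at most $4\beta_L$. By Lemma 1(i), $f_n\to0$ in $P\otimes du$ measure. Thus $\limsup_n E\int f_n\,du\le4\beta_L$, and (4) proves (3).

For $q_n$, let $H_n$ be the distribution function that puts mass $1/n$ at each point $i/(n+1)$, $1\le i\le n$. Then
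$$H_n^{-1}(u)=\frac{[nu]+1}{n+1}\ \text{ a.e.},\qquad |H_n(v)-v|\le\min(\bar v,1/n).$$
In case (b), the inequality $V(t)\ge t$ gives $\varepsilon_n\ge1/(Kn)$. So $|\ell(H_n^{-1}(u))-\ell(u)|$ is bounded on $[\varepsilon_n,1-\varepsilon_n]$, uniformly in $n$. In either case Proposition 1, with a suitable $\lambda$, yields
$$\|q_n-r_n\|^2\le C^2\int_0^1W^2h^2\min(\bar v,1/n)\,dv .$$
This tends to zero by (C).

Finally, in case (a), Proposition 1 and (1) show that for every $n$
$$nE\|W(Q_n-Q)\|^2\le2C^2\int_0^1W^2h^2V(\bar u)\,du.\tag{5}$$
Thus $EQ_n^2(u)<\infty$ for almost every $u$, and every order statistic has finite variance. Also $p_n=r_n-Er_n$, and $\|Er_n\|^2\le E\|r_n+whe_n\|^2\to0$ because $Ee_n=0$. The weak convergence statements follow from Lemma 1(ii). $\square$

The converse requires neither (B) nor a Muckenhoupt condition, and it holds for any centering. We use the convention $0\cdot\infty=0$.

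**THEOREM 3.** *Let $F$ and the rate $a$ be arbitrary. Suppose that for every $X\in\mathcal M(F,a)$ there are nonrandom measurable functions $c_n$ such that $\sqrt n\,\|w_n(Q_n-c_n)\|=O_P(1)$. Then*
$$\int_0^1w^2h^2V(\bar u)\,du<\infty .$$
*If in addition $w^{-2}$ is locally integrable, and on each compact subinterval of $(0,1)$ we have $w_n=w$ for all large $n$, then* (A) *holds.*

PROOF. Put $s_n=\sqrt n\,w_n(Q_n-Q_n')$, where $Q_n'$ comes from an independent copy of the sample. The hypothesis implies $\|s_n\|=O_P(1)$ for every $X\in\mathcal M(F,a)$.

**LEMMA 2.** *There is an absolute constant $c>0$ with the following property. If $(U_i)$ has summable mixing coefficients and $0<R<\int w^2h^2\Gamma(u,u)\,du\le\infty$, then*
$$\liminf_{n\to\infty}P(\|s_n\|^2\ge cR)\ge3/4 .$$

PROOF. Put $\sigma^2(u)=w^2(u)h^2(u)\Gamma(u,u)$ and choose $S\subset\{\sigma^2>0\}$ with $\int_S\sigma^2=R$. Define $c$ by $P(N^2<c)=1/8$, where $N$ is standard normal. By Lemma 1(i), $s_n^2(u)/(2\sigma^2(u))\to_dN^2$ for almost every $u\in S$. Hence
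$$Y_n=\int_S\sigma^2\,1\{s_n^2<2c\sigma^2\}\,du$$
satisfies $EY_n\to R/8$, and so $\limsup_n P(Y_n>R/2)\le1/4$. It remains to note that $\|s_n\|^2\ge2c(R-Y_n)$. $\square$

Suppose that $\int_0^{1/2}w^2h^2V(u)\,du=\infty$. If instead the integral diverges over $(1/2,1)$, replace $U_i$ by $1-U_i$ in what follows. Define
$$\tau^*(y)=1+\#\{k\ge1:a_k>y\},\qquad y>0 .$$
Then $\int_0^u\tau^*=V(u)$ for $u\le 1$, and the set $\{\tau^*>k\}$ has Lebesgue measure $a_k$ for $k\ge1$. Let $U^\tau$ be the sequence constructed in Proposition 3 of Section 3. Whenever $\tau\le\tau^*$, the sequence $(Q(U_i^\tau))$ belongs to $\mathcal M(F,a)$.

CASE I: (B) holds. For $U^{\tau^*}$, Proposition 3(ii) gives $\Gamma(u,u)\ge V(u)/4$ on $(0,1/2]$. Lemma 2 then applies with every $R$, contradicting $\|s_n\|=O_P(1)$.

CASE II: (B) fails. Now $\int_0^\delta\tau^*=\infty$ for every $\delta>0$. Choose $\delta_1\in(0,1/2)$ and $\kappa>0$ such that $\int_{\delta_1}^{1/2}w^2h^2>4\kappa$. We proceed recursively.

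Given $\delta_j$, choose $\delta_j'\in(0,\delta_j)$ with $\int_{\delta_j'}^{\delta_j}\tau^*\ge j$. Let $\tau_j$ equal $\tau^*$ on $\bigcup_{i\le j}(\delta_i',\delta_i]$ and equal $1$ elsewhere. Since $\tau_j$ is bounded, the mixing coefficients of $U^{\tau_j}$ vanish eventually. For this sequence $\Gamma(u,u)\ge j/4$ on $[\delta_1,1/2]$. By Lemma 2 there is an $n_j\ge j$ such that, for $U^{\tau_j}$,
$$P(\|s_{n_j}\|^2\ge c\kappa j)\ge2/3 .$$
Now choose $\delta_{j+1}\in(0,\delta_j')$ with $4n_j\delta_{j+1}\le1/6$.

The limit $\tau=\lim_j\tau_j$ is at most $\tau^*$ and agrees with $\tau_j$ on $(\delta_{j+1},\infty)$. Apply Proposition 3(iv) to both copies of the sample. For $U^\tau$, the last probability is then at least $1/2$ for every $j$. This is again a contradiction.

It remains to prove (A), for which we take independent observations. If (A) fails, there is a compact Lebesgue null set $S\subset(0,1)$ of positive $dQ$ measure. Let $S_\eta$ be its $\eta$-neighborhood, with $\eta$ small. With probability tending to one, both $G_n$ and $G_n'$ are uniformly within $\eta$ of the identity. On that event, for large $n$, identity (6) below, Fubini's theorem and Schwarz's inequality give
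$$\int_S|e_n-e_n'|\,dQ\le\sqrt n\int_{S_\eta}|Q_n-Q_n'|\,du\le\|s_n\|\Big(\int_{S_\eta}w^{-2}\Big)^{1/2}.$$
By Donsker's theorem, the left side converges in law to $\sqrt2\int_S|B|\,dQ$, which is positive almost surely. Since $\int_{S_\eta}w^{-2}\to0$ as $\eta\to0$, this contradicts $\|s_n\|=O_P(1)$. $\square$

Theorems 2 and 3 combine into an exact test.

**COROLLARY 1.** *Let $F$ be nondegenerate and let $a$ be a rate. Consider either of the following settings.*

(a) *$w$ is a Muckenhoupt weight, $w_n=w$, and $x_n$ is any one of $p_n,q_n,r_n$.*

(b) *$w$ is a local Muckenhoupt weight,* (B) *holds, $w_n=w1_{[\varepsilon_n,1-\varepsilon_n]}$ satisfies* (D) *with $\varepsilon_n\to0$, and $x_n$ is $q_n$ or $r_n$.*

*Then the following statements are equivalent.*

(i) *Condition* (A) *holds and $\int_0^1w^2h^2V(\bar u)\,du<\infty$.*

(ii) *For every $X\in\mathcal M(F,a)$, the process $x_n$ is defined for large $n$ and converges weakly in $L^2(0,1)$.*

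(iii) *For every $X\in\mathcal M(F,a)$, the process $x_n$ is defined for large $n$ and $\|x_n\|=O_P(1)$.*

*The limit in* (ii) *is $whZ$.*

PROOF. Under (i), $h>0$ on a set of positive measure, so (B) holds and Theorem 2 gives (ii). Clearly (ii) implies (iii), and Theorem 3 shows that (iii) implies (i). $\square$

The local Muckenhoupt condition is forced already by independent samples.

**THEOREM 4.** *Let $w>0$, let $w^{-2}$ be locally integrable, and put $w_n=w1_{[1/(n+1),\,n/(n+1)]}$. For independent observations, $r_n\Rightarrow whB$ for every $F$ satisfying* (A) *and $\int w^2h^2\bar u\,du<\infty$ if and only if $w$ is a local Muckenhoupt weight.*

PROOF. Sufficiency is Theorem 2(b). Suppose that $[w]_1=\infty$. By Lemma a of Section 3, there are intervals $I_j=[x_j,y_j]$ with $\ell(I_j)\le1/j$ and $A(w,I_j)\ge j^5$. Put
$$\delta_j=|I_j|,\qquad d_j=\bar x_j,\qquad m_j=\int_{I_j}w^{-2},\qquad n_j=\lceil d_j/\delta_j^2\rceil .$$
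Then $\delta_j/d_j\to0$, $n_jd_j\to\infty$ and $n_j\delta_j^2/d_j\to1$. In particular, $w_{n_j}=w$ on $I_j$ for large $j$. Define
$$h_j=j^{-2}(d_jm_j)^{-1/2}w^{-2}1_{I_j},\qquad h=\sum_jh_j .$$
Since $\int w^2h_j^2\bar u\,du=O(j^{-4})$, Minkowski's inequality gives $\int w^2h^2\bar u\,du<\infty$. By Schwarz's inequality, $h$ is locally integrable. Take $Q(u)=\int_{1/2}^uh$.

Divide $I_j$ into two intervals on which $w^{-2}$ has equal integrals. Let $I_j'$ be one that carries at least half of $\int_{I_j}w^2$. If it is the left interval, consider the event $G_{n_j}(y_j)<x_j$. Otherwise consider the event $G_{n_j}(x_j)\ge y_j$. By the normal approximation to the binomial law, the probability of the chosen event has lower limit at least $P(N>\sqrt2)>0$.

On that event, for every $u\in I_j'$, the interval between $u$ and $G_{n_j}^{-1}(u)$ contains the other part of $I_j$. Hence $|Q_{n_j}(u)-Q(u)|\ge\frac12\int h_j$ on $I_j'$, and
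$$\|r_{n_j}\|^2\ge\frac{n_jm_j}{8j^4d_j}\int_{I_j}w^2\ge\frac{A(w,I_j)}{8j^4}\ge \frac j8 .$$
Thus $\|r_n\|$ is not bounded in probability. $\square$

Under Theorem 2, the Cramér–von Mises type statistics $\|q_n\|^2$ and $\|r_n\|^2$ converge in law to $\int w^2h^2Z^2\,du$. For $w_n=1$, $\|r_n\|^2$ is $n$ times the squared quadratic Wasserstein distance between the empirical and marginal laws. Under (A), (B) and $\int h^2V(\bar u)\,du<\infty$, we thus obtain its limit law, the convergence of its mean, and the bound (5).

The following examples relate these conditions to earlier ones.

EXAMPLE 1. Mason's Theorem 3 assumes, among other things, that $h\le Mu^{\nu_1}(1-u)^{\nu_2}$ and $0\le w\le g$. Here $g$ is monotone on each half of $(0,1)$ and $\int g^2\psi\,d\ell<\infty$, with $\psi=u^{2\nu_1+2}(1-u)^{2\nu_2+2}$. By monotonicity, there are positive summable numbers $b_j$, $j\in\mathbb Z$, such that $g^2\psi\le b_j$ on $\{j\le\ell\le j+1\}$. Put
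$$W^2=2\psi^{-1}\sum_jb_j2^{-|j-\ell|}.$$
Then $W\ge w$, the function $\log W$ is Lipschitz in $\ell$, and (C) holds with $V(t)=t$. So that theorem is a special case of Theorem 2(b).

EXAMPLE 2. Assume (A) with $h>0$, and take $w=1/h$. Under (B), condition (C) with $W=w$ is automatic. Hence, for every stationary sequence with summable strong mixing coefficients, the standardized process $\sqrt n\,(Q_n-Q)/h$, trimmed as in (D) with $\varepsilon_n\to0$, converges weakly to $Z$ whenever $1/h$ is a local Muckenhoupt weight. This includes all $F$ satisfying the Csörgő–Révész (1978) condition $\sup u(1-u)|h'(u)|/h(u)<\infty$.

EXAMPLE 3. The trimming exponent $b/(b+1)$ cannot be increased. Let $a_k=k^{-b}$ for $k\ge 1$, with $b>1$. Let $F$ be uniform and $w^2(u)=u^{-\gamma}$. Since $V(t)\asymp t^{1-1/b}$, the integral test holds exactly when $\gamma<2-1/b$.

We have $\tau^*(y)\ge y^{-1/b}$. By Proposition 3(iii), the sample minimum of $U^{\tau^*}$ exceeds $\frac14n^{-b/(b+1)}$ with probability at least $1/2$ for large $n$. Trim at $\varepsilon_n=n^{-\theta}$ with $\theta>b/(b+1)$. On that event, integration over $[\varepsilon_n,2\varepsilon_n]$ gives
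$$\|r_n\|^2\ge c'\,n^{1-2b/(b+1)+\theta(\gamma-1)}$$
for some $c'>0$. The exponent is positive when $\gamma$ is close to $2-1/b$. In particular, trimming at the level $1/n$ does not suffice under dependence.

## 3. Bounds for transformed uniform order statistics

This section proves the three propositions used above. The first is deterministic.

Let $G$ and $H$ be distribution functions of probability measures on $(0,1)$. We have $v<G^{-1}(u)$ if and only if $G(v)<u$, and the measure $dQ$ gives mass $Q(t)-Q(s)$ to $[s,t)$. Therefore
$$|Q(G^{-1}(u))-Q(H^{-1}(u))|=\int_{(0,1)}\big|1\{G(v)<u\}-1\{H(v)<u\}\big|\,dQ(v).\tag{6}$$
Beare and Kaji (2026) use this representation in $L^1$. For $0<\lambda\le\infty$ and measurable $g\ge0$, define
$$T_G^\lambda g(u)=\int_0^1g(v)\,\big|1\{G(v)<u\}-1\{v<u\}\big|\,1\{|\ell(u)-\ell(v)|\le\lambda\}\,dv .$$

**PROPOSITION 1.** *Suppose that $\lambda<\infty$ and $[W]_1<\infty$, or that $\lambda=\infty$ and $[W]_\infty<\infty$. There is a constant $C$, depending only on $W$ and $\lambda$, such that for all $G$ and all $g\ge0$,*
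$$\|W\,T_G^\lambda g\|^2\le C^2\int_0^1W^2(v)g^2(v)(G(v)-v)^2\,dv.\tag{7}$$
*Under* (A), *$|Q(G^{-1}(u))-Q(u)|=T_G^\lambda h(u)$ whenever $|\ell(G^{-1}(u))-\ell(u)|\le\lambda$.*

REMARK. For $W=1$ and $\lambda=\infty$, this is, apart from the constant, the one-dimensional case of the comparison between the Wasserstein distance and a negative Sobolev norm due to Peyre (2018).

PROOF. The last assertion follows from (6) with $H$ the identity, since the integrand there vanishes unless $v$ lies between $u$ and $G^{-1}(u)$. For (7) we use two standard properties of local weights.

**LEMMA a.** *If $[W]_\eta<\infty$ for some $\eta>0$, then $[W]_\lambda<\infty$ for every $\lambda<\infty$.*

PROOF. If $S\subset J$ and $\ell(J)\le\eta$, then $|S|^2\le\int_SW^2\int_JW^{-2}$. Hence
$$\int_JW^2\le[W]_\eta\,(|J|/|S|)^2\int_SW^2,$$
and the same holds for $W^{-2}$.

Divide an interval $I$ with $\ell(I)\le\lambda$ into $\lceil2\lambda/\eta\rceil$ intervals of equal $\ell$-length. Their ordinary lengths are comparable, because $u(1-u)$ varies by a factor of at most $e^\lambda$ on $I$. Apply the last inequality with $J$ the union of two adjacent pieces. It shows that the integrals of $W^2$ over the pieces are comparable, and so are those of $W^{-2}$. Thus $A(W,I)$ is at most a constant multiple of $A(W,I_1)\le[W]_\eta$, where $I_1$ is the first piece. $\square$

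For $\varphi\ge0$, let $M_\lambda\varphi(v)$ be the supremum of the averages of $\varphi$ over intervals $I\subset(0,1)$ with $\ell(I)\le\lambda$ whose closure contains $v$.

**LEMMA b.** *Under the assumptions of Proposition 1, $\|W^{-1}M_\lambda\varphi\|\le C\|W^{-1}\varphi\|$.*

PROOF. We use the theorem of Muckenhoupt (1972). If $A(W,I)\le A_0$ for all subintervals $I$ of an interval $J$, then the uncentered maximal operator of $J$ is bounded on $L^2(J,W^{-2}du)$, with norm bounded in terms of $A_0$ alone. This settles the case $\lambda=\infty$.

For $\lambda<\infty$, put $J_j=\{j\lambda\le\ell\le(j+1)\lambda\}$. On $J_j$, the operator $M_\lambda$ is dominated by the maximal operator of $J_{j-1}\cup J_j\cup J_{j+1}$. By Lemma a, Muckenhoupt's theorem applies on each such union with $A_0=[W]_{3\lambda}$. Square the resulting inequalities and sum over $j\in\mathbb Z$. $\square$

For fixed $v$, the kernel of $T_G^\lambda$ is, as a function of $u$, the indicator of an interval with endpoint $v$. This interval has length at most $|G(v)-v|$ and $\ell$-length at most $\lambda$. By Fubini's theorem, for $\varphi\ge0$,
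$$\int_0^1\varphi\,T_G^\lambda g\,du\le\int_0^1g(v)\,|G(v)-v|\,M_\lambda\varphi(v)\,dv .$$
Apply Schwarz's inequality and Lemma b, and take the supremum over $\|W^{-1}\varphi\|\le1$. This proves (7). $\square$

**PROPOSITION 2.** *Assume* (B) *and $V(\varepsilon_n)\le Kn\varepsilon_n^2$. As $\lambda\to\infty$, uniformly in $n$,*
$$P\big(|\ell(G_n^{-1}(u))-\ell(u)|\le\lambda\ \text{ for almost every }u\in[\varepsilon_n,1-\varepsilon_n]\big)\to1 .$$

PROOF. Let $R\ge4$, and consider the points $t_j=2^j\varepsilon_n$, $j\ge0$, that are less than $1$. Concavity gives $V(t)\le Kn\varepsilon_nt$ for $t\ge\varepsilon_n$. By (1) and the inequalities of Markov and Chebyshev,
$$P(G_n(2t_j/R)\ge t_j)\le\min(2/R,\ 8K2^{-j}).$$
If $Rt_j<1$, Chebyshev's inequality also gives
$$P(G_n(Rt_j)<2t_j)\le8K2^{-j}/R .$$
The sum of these bounds over $j\ge0$ tends to zero as $R\to\infty$.

If none of these events occurs, then $u/R\le G_n^{-1}(u)\le Ru$ for $t_j\le u<2t_j$, and hence for all $u\in[\varepsilon_n,1)$. The same argument for the variables $1-U_i$ places $(1-G_n^{-1}(u))/(1-u)$ in $[1/R,R]$ for almost every $u\le1-\varepsilon_n$. Take $\lambda=2\log R$. $\square$

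The last proposition shows that the second bound in (1) is attained, up to a constant, on half of the unit interval. The idea of letting an extreme value persist for a time determined by the mixing rate comes from the counterexamples of Doukhan, Massart and Rio (1994); see also Bradley (1997). A Poisson moving minimum allows it to be carried out for every rate.

**PROPOSITION 3.** *For each measurable $\tau:(0,\infty)\to\{1,2,\dots\}$ there is a stationary sequence $U^\tau$ of uniform variables with the following properties.*

(i) *For $k\ge1$, $\alpha(k)$ is at most the Lebesgue measure of $\{\tau>k\}$.*

(ii) *For $0<u<1$,*
$$\sum_{k\in\mathbb Z}\operatorname{Cov}(1\{U_0^\tau\le u\},1\{U_k^\tau\le u\})\ge(1-u)^2\int_0^u\tau(y)\,dy .$$

(iii) *For $x>0$, $P(\min_{1\le i\le n}U_i^\tau\le1-e^{-x})\le x+n\int_0^xdy/\tau(y)$.*

(iv) *If $\tau=\tilde\tau$ on $(\delta,\infty)$, then $U^\tau$ and $U^{\tilde\tau}$ can be coupled to agree at times $1,\dots,n$ with probability at least $1-2n\delta$.*

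PROOF. Take a Poisson process on $\mathbb Z\times(0,\infty)$ whose intensity is counting measure times $dy/\tau(y)$. Say that the point $(s,y)$ has height $y$ and *covers* the times $s,\dots,s+\tau(y)-1$. The heights of the points covering a given time $i$ form a Poisson process of unit rate. Their minimum $E_i$ is therefore standard exponential. Put $U_i^\tau=1-e^{-E_i}$.

The mean number of points of height at most $x$ that cover both $0$ and $k$ is
$$m_k(x)=\int_0^x(1-|k|/\tau(y))_+\,dy .$$

(i) Let $\Pi$ be the set of points that cover both $0$ and $k$. No other point covers both a time $\le0$ and a time $\ge k$. So a past event $A_1$ and a future event $A_2$ are conditionally independent given $\Pi$, and
$$P(A_1\cap A_2)-P(A_1)P(A_2)=\operatorname{Cov}(P(A_1\mid\Pi),P(A_2\mid\Pi)).$$
Each conditional probability takes values in $[0,1]$ and is constant on $\{\Pi=\emptyset\}$. Its variance is therefore at most $P(\Pi\ne\emptyset)\le m_k(\infty)$, which does not exceed the measure of $\{\tau>k\}$. Schwarz's inequality gives (i).

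(ii) With $x=-\log(1-u)\ge u$, the $k$th covariance equals
$$e^{-2x}(e^{m_k(x)}-1)\ge(1-u)^2m_k(u).$$
Sum over $k$, using $\sum_{k\in\mathbb Z}(1-|k|/\tau)_+=\tau$.

(iii) The mean number of points of height at most $x$ that cover one of the times $1,\dots,n$ is
$$\int_0^x\frac{n+\tau(y)-1}{\tau(y)}\,dy\le\min\Big(nx,\ x+n\int_0^x\frac{dy}{\tau(y)}\Big).\tag{8}$$
This gives (iii).

(iv) Use the same points of height greater than $\delta$ for both sequences. The sequences agree at times $1,\dots,n$ unless one of these times is covered by a lower point of one of the two processes. By (8), this has probability at most $2n\delta$. $\square$
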